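# A Convex Approach for Distributionally Robust Dynamic Optimization with Unobserved Markov States

Claude

*Autonomous unpublished manuscript*

**Abstract** Hidden Markov models are a convenient way to bring data into multistage optimization, and ambiguity sets protect the decisions against errors in the estimated transition matrix. The finite convergence theorem of Silva, Valladão and Homem-de-Mello for this setting assumes that the decision maker sees the Markov state. We remove that assumption for problems with finitely many observations per stage, bounded polyhedral data and relatively complete recourse. With $n$ state variables and $N$ hidden states, the problem has an exact concave recursion in dimension $d=n+N-1$, and a dual dynamic programming method closes the gap between deterministic bounds in finitely many iterations. Suppose further that the risk constraints are imposed state by state, the ambiguity radius is positive, and the dimensions and regularity constants are fixed. Then a proximal variant certifies accuracy $\varepsilon$ over $T$ stages with $O(T(T/\varepsilon)^{d/2})$ stage problems, and we give instances on which every certificate made of affine cuts has at least this order of size. Under strict feasibility and in fixed dimension, we also obtain bounds polynomial in $T$ and $1/\varepsilon$ for risk constraints based on the posterior distribution of the hidden state.

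**Keywords** Stochastic programming · Distributionally robust optimization · Partial observation · Risk constraints · Dual dynamic programming · Complexity

## 1 Introduction

Sequential decisions are often driven by a regime, such as the condition of a market, that can only be inferred from data. Silva, Valladão and Homem-de-Mello [21] describe the regime by a hidden Markov model (HMM). They surround each row of the estimated transition matrix by a total variation ball and impose a Conditional Value-at-Risk (CV@R) constraint in every period. They solve the resulting model by a variant of Stochastic Dual Dynamic Programming (SDDP) [16]. Their main result [21, Theorem 6] states that its deterministic upper and lower bounds meet after finitely many iterations when the estimated matrix is irreducible.

That theorem concerns policies that know the current Markov state, so its lower bound need not be attainable from the observations. The difficulty is pointed out in [21, Section 2.2]: adding posterior probabilities to the state destroys convexity. The state is therefore estimated when the policy is implemented, and the theorem does not cover this step. Our goal is to prove finite convergence, together with complexity bounds, for the problem in which the state remains hidden.

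The closest work on hidden states is by Dowson, Morton and Pagnoncelli [6]. They exploit the saddle structure of the value function in the physical state and the belief, but treat neither ambiguity nor risk constraints. Robust partially observable decision processes with finitely many actions are studied in [14, 15], where the transition probabilities are revealed after each period, and in [19], where they are not and a set of beliefs is propagated. Horák et al. [10] approximate the value of finite discounted games in which one player sees the state. Our model has this last information structure, with continuous decisions, a continuous physical state and risk constraints.

The complexity bounds we know for SDDP concern observed noise. For state dimension $d$ and accuracy $\varepsilon$, deterministic selection of trial points gives bounds of order $T(T/\varepsilon)^d$ [11, 24, 25]. The lower bound for convex problems in [25] has exponent $d/2-1$. Leclère [12] recently obtained exponent $d+1$ for random sampling in the risk-neutral case. These results cannot be applied to our problem until one has a recursion with a state of fixed dimension.

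We obtain such a recursion by carrying a vector of *promised values*, one for each hidden state, in place of the belief. This device comes from games with incomplete information [5] and from contract theory [8], and is related to the $\alpha$-vectors of [23]. What matters here is that the value function is *jointly* concave in the physical state and the promises. Ordinary cuts and convex hulls then become available.

The paper makes the following contributions, all under Assumptions 1–3 below.

(i) We give an exact concave recursion with $N-1$ additional continuous state variables. For statewise risk constraints and a positive ambiguity radius, their range is bounded in terms of the regularity constants alone (Proposition 4).

(ii) We prove that deterministic bounds for the hidden problem meet in finitely many iterations, for three forms of risk constraint. With a largest-gap forward step, no condition on the transition matrix is needed (Theorem 6).

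(iii) For statewise constraints, a positive radius, and fixed dimensions and constants, we bound the number of stage problems by $O(T(T/\varepsilon)^{(n+N-1)/2})$ (Theorem 7). This order is optimal for certificates made of affine cuts (Theorem 13).

(iv) Under strict feasibility, and again for fixed dimensions and constants, we obtain polynomial bounds for posterior-based risk constraints. The same holds for constraints required under every admissible law, if the admissible transition probabilities are bounded away from zero and the number of observations per stage is bounded (Theorem 11).

Throughout, a *stage problem* is a linear or convex quadratic program that involves all the observations of one stage. We count such problems, not bit operations.

## 2 A prescriptive framework with unobserved states

Let $\mathcal K=\{1,\dots,N\}$ with $N\ge2$, and let $\Sigma$ be the set of probability vectors on $\mathcal K$. We write $\mathbf e_k$ for the unit vectors, $d_{TV}(p,p')=\frac12\|p-p'\|_1$ and $\operatorname{sp}(u)=\max_k u_k-\min_k u_k$. The stages are $t=0,\dots,T$, with $T\ge1$.

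### 2.1 Uncertainty: an ambiguous hidden Markov model

The hidden state at stage $t$ is $K_t\in\mathcal K$. The decision maker sees only the history $h_t=(\xi_1,\dots,\xi_t)$.

**Assumption 1.** *The state $K_0$ has a known law $b_0$. The observation $\xi_t$ lies in a finite set $\Xi_t$. Given $K_t=k$ and the past, it has law $q_t(\cdot|k)$. Each element of $\Xi_t$ has positive probability for some $k$.*

Let $\hat P$ be the estimated transition matrix, with rows $\hat p_j$, and let $\Delta\in[0,1]$. Define

$$\mathcal P_j=\{p\in\Sigma: d_{TV}(p,\hat p_j)\le\Delta\},\qquad \rho_j(u)=\min_{p\in\mathcal P_j}p^\top u .$$

The function $\rho_j$ is concave, piecewise linear and nondecreasing, and $\rho_j(u+s\mathbf 1)=\rho_j(u)+s$. Since $(1-\Delta)\hat p_j+\Delta\mathbf e_k\in\mathcal P_j$ for every $k$,

$$\min_k u_k\le\rho_j(u)\le(1-\Delta)\max_k u_k+\Delta\min_k u_k. \tag{1}$$

A *strategy* $\sigma$ of nature selects the law of $K_{t+1}$ from $\mathcal P_{K_t}$ as a function of $(K_0,\dots,K_t,h_t)$. These selections are not revealed.

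### 2.2 Decisions: a distributionally robust dynamic model

The decision at stage $t$ is a vector $y_t$. Its first $n$ coordinates form the physical state $x_t$, and the others are local variables.

**Assumption 2.** *The physical constraints are $y_0\in\mathcal X_0$ and $y_t\in\mathcal X_t(x_{t-1},\xi_t)$, where $\mathcal X_0$ and the graphs of the maps $\mathcal X_t(\cdot,\xi)$ are polytopes. They imply $x_t\in X_t$, where $X_t$ is a polytope contained in an axis-parallel cube of side $D>0$. On the decisions allowed by these polytopes, the rewards $f_0(\cdot,k)$ and $f_t(\cdot,\xi,k)$ are concave and piecewise linear with values in $[0,F]$, where $F>0$. The wealth functions $g_t(\cdot,\xi_{t+1})$ are affine, with $|g_t|\le\Gamma$ on the same decisions.*

A *policy* $\pi$ chooses $y_t$ as a function of $h_t$. We wish to compute

$$v^*=\max_\pi\ \min_\sigma\ \mathbb E^\sigma\Big[f_0(y_0,K_0)+\sum_{t=1}^T f_t(y_t,\xi_t,K_t)\Big], \tag{2}$$

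where $\pi$ satisfies the physical constraints and the risk constraints of Section 2.3 at every history.

The information restriction can change the value by an amount of order $T$. Take $N=2$, $\hat p_1=\hat p_2=(\frac12,\frac12)$, uninformative observations, and the reward $y_t(K_t)$ with $y_t\in\Sigma$ for $t\ge1$. The value is $T$ if the state is seen and $T/2$ if it is not.

### 2.3 Risk constraints

Fix $\alpha\in(0,1]$. If $K_{t+1}$ has law $p$, the CV@R acceptability functional [20] of the wealth is

$$\phi_t(y,p)=\max_{\zeta\in\mathbb R}\Big\{\zeta-\frac1\alpha\sum_kp(k)\sum_\xi q_{t+1}(\xi|k)\big(\zeta-g_t(y,\xi)\big)_+\Big\}. \tag{3}$$

For a polytope $\mathcal C\subseteq\Sigma$, let $\Phi_t(y,\mathcal C)=\min_{p\in\mathcal C}\phi_t(y,p)$, which is concave in $y$. The expression in braces is concave in $\zeta$ and affine in $p$, so the minimum and the maximum can be exchanged [22]. Thus $\Phi_t(y,\mathcal C)\ge0$ holds exactly when a single $\zeta$ makes that expression nonnegative at every vertex of $\mathcal C$. This is a polyhedral condition on $y$.

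The constraint of [21] is $\Phi_t(y_t,\mathcal P_{K_t})\ge0$. We consider three versions of it that depend only on the observations. Each is imposed for $t<T$.

* **Statewise.** We require $\Phi_t(y_t,\mathcal P_j)\ge0$ for every $j$ with $q_t(\xi_t|j)>0$, or with $b_0(j)>0$ when $t=0$.
* **Posterior.** We require $\Phi_t(y_t,\mathcal C_t)\ge0$ for $\mathcal C_t=\sum_j\beta_t(j)\mathcal P_j$. Here $\beta_0=b_0$, and $\beta_t\in\Sigma$ is the HMM posterior
$$\beta_t(k)\ \propto\ q_t(\xi_t|k)\sum_j\beta_{t-1}(j)\hat p_j(k). \tag{4}$$
If the right-hand side vanishes for all $k$, it is replaced by $q_t(\xi_t|k)$.
* **Fully robust.** We require $\Phi_t(y_t,\mathcal C_t)\ge0$, where $\mathcal C_t$ consists of the conditional laws of $K_{t+1}$ given $h_t$ under all strategies that give $h_t$ positive probability. If there is no such strategy, there is no constraint.

In the fully robust case $\mathcal C_0=\sum_jb_0(j)\mathcal P_j$, and $\mathcal C_t$ is obtained by normalizing the nonzero vectors

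$$\sum_j p(j)\,q_t(\xi_t|j)\,p_j,\qquad p\in\mathcal C_{t-1},\quad p_j\in\mathcal P_j. \tag{5}$$

Indeed, the law of $K_{t+1}$ given $h_t$ and $K_t=j$ is an average of elements of $\mathcal P_j$, so it lies in $\mathcal P_j$. Conversely, every sequence of choices of rows is a strategy. In the variables $p$ and $p(j)p_j$ the conditions in (5) are linear, so $\mathcal C_t$ is a polytope by induction.

**Assumption 3.** *Some decision satisfies the physical and risk constraints at stage $0$. The same is true at each stage $t\ge1$, for every $h_t$ and every $x_{t-1}\in X_{t-1}$.*

A *memory* consists of finite sets of nodes $\mathcal M_1,\dots,\mathcal M_{T+1}$, the first and last being singletons, and an update rule written $m_{t+1}=m_t\xi_t$. We require that the feasible set of stage $t$ depend on $h_t$ only through $(m_t,\xi_t)$. We denote this set by $\mathcal Y_t^{m_t}(x_{t-1},\xi_t)$, or by $\mathcal Y_0$ at stage $0$, and put $M=\sum_{t=1}^T|\mathcal M_t|$.

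The histories themselves always form a memory. Statewise constraints need only one node per stage, so that $M=T$. Section 4 constructs small memories for the other two versions.

Suppose that $K_0$ is known and the laws $q_t(\cdot|k)$ have disjoint supports, as happens when separate samples are drawn for each state. Then the observations reveal the states. All three risk constraints become that of [21] at every history that can occur, and (2) is the discretized model of that paper, with bounded feasible sets.

## 3 Solution methodology

We first turn (2) into a concave recursion, and then construct outer and inner approximations of its value functions. This section uses only three properties of the risk constraints: they are polyhedral, they admit the given memory, and Assumption 3 holds.

### 3.1 A concave reformulation

Fix $t\ge1$, $m\in\mathcal M_t$ and $x\in X_{t-1}$. A feasible continuation policy $\pi\in\Pi_t^m(x)$ specifies, for each $\xi\in\Xi_t$, a decision $y_\xi\in\mathcal Y_t^m(x,\xi)$ with physical part $x_\xi$ and a continuation $\pi_\xi\in\Pi_{t+1}^{m\xi}(x_\xi)$. Define its *guarantee vector* by

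$$J(\pi)_k=\sum_\xi q_t(\xi|k)\big[f_t(y_\xi,\xi,k)+\rho_k(J(\pi_\xi))\big], \tag{6}$$

with $J=0$ after stage $T$. Its coordinates lie in $[0,TF]$.

Against a fixed policy, nature faces a Markov decision process with state $(h_t,K_t)$, and (6) is its backward recursion. Hence $J(\pi)_k$ is the worst-case expected reward of stages $t,\dots,T$ given $K_t=k$. In particular, a decision $y_0$ followed by $\pi$ has objective value $\sum_kb_0(k)[f_0(y_0,k)+\rho_k(J(\pi))]$ in (2).

For a vector of promises $u\in\mathbb R^N$, let

$$Q_t^m(x,u)=\max_{\pi\in\Pi_t^m(x)}\ \min_k\,[J(\pi)_k-u_k]. \tag{7}$$

This is the largest amount by which one policy can exceed all the promises at once. The feasible pairs $(x,\pi)$ form a polytope. By (6) and induction, each $J(\pi)_k$ is concave and piecewise linear in $\pi$. Therefore $Q_t^m$ is finite, jointly concave and piecewise linear on $X_{t-1}\times\mathbb R^N$.

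The function $Q_t^m$ is $1$-Lipschitz in $u$ under the $1$-norm. We let $L>0$ be a Lipschitz constant in $x$ under the $1$-norm, valid for all $t,m,u$. Such a constant exists by piecewise linearity, and as in [21] we take it to be known. Put

$$R=\begin{cases}\min\{TF,\ F/\Delta^2+nLD/\Delta\}&\text{if } M=T\text{ and }\Delta>0,\\ TF&\text{otherwise,}\end{cases} \tag{8}$$

and

$$W=\{u\in\mathbb R^N:u_N=0,\ \|u\|_\infty\le R\},\qquad Z_t=X_{t-1}\times W.$$

We regard $Z_t$ as a subset of $\mathbb R^d$, where $d=n+N-1$. At the end of the horizon, set $Z_{T+1}=X_T\times\{0\}$ and $Q_{T+1}=0$.

A *plan* at node $m$ and point $z=(x,u)\in Z_t$ is a family $a=(y_\xi,u_\xi)_{\xi\in\Xi_t}$ with $y_\xi\in\mathcal Y_t^m(x,\xi)$ and $z_\xi=(x_\xi,u_\xi)\in Z_{t+1}$. We call the points $z_\xi$ its *successors*. For a family $\varphi$ of concave piecewise linear functions on $Z_{t+1}$, indexed by $\mathcal M_{t+1}$, define

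$$G_t^m(z,a;\varphi)=\min_k\Big\{\sum_\xi q_t(\xi|k)\big[f_t(y_\xi,\xi,k)+\rho_k(u_\xi)+\varphi^{m\xi}(z_\xi)\big]-u_k\Big\}, \tag{9}$$

$$(\mathcal B_t\varphi)^m(z)=\max_aG_t^m(z,a;\varphi), \tag{10}$$

$$\mathcal B_0\varphi=\max_{y_0\in\mathcal Y_0,\ u\in W}\Big\{\sum_kb_0(k)[f_0(y_0,k)+\rho_k(u)]+\varphi(x_0,u)\Big\}. \tag{11}$$

Problems (10) and (11) become linear programs when $\rho_k$ is replaced by its dual, as in [21, Section 3.1]. They are monotone in $\varphi$. Moreover, if $\varphi\le\varphi'+\tau$ at all successors of $a$, then

$$G_t^m(z,a;\varphi)\le G_t^m(z,a;\varphi')+\tau. \tag{12}$$

We omit node superscripts when they are clear.

**Proposition 4.** *Under Assumptions 1–3, $Q_t=\mathcal B_tQ_{t+1}$ on $Z_t$ for $t=1,\dots,T$, and $v^*=\mathcal B_0Q_1$.*

*Proof.* We first show that for every $\pi\in\Pi_t^m(x)$ there is a $\pi'\in\Pi_t^m(x)$ with

$$\rho_k(J(\pi'))\ge\rho_k(J(\pi))\ \text{ for all }k,\qquad \operatorname{sp}(J(\pi'))\le R. \tag{13}$$

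If $R=TF$, take $\pi'=\pi$. Otherwise $\Delta>0$ and there is one node per stage. Let $\overline v_t$ be the largest coordinate of any guarantee vector at stage $t$, over all $x\in X_{t-1}$, and let $\underline v_t=\min_xQ_t(x,0)$. Both are zero at $t=T+1$.

Rewards are nonnegative, so (1) and (6) give $\underline v_t\ge\underline v_{t+1}$. The smallest coordinate of any guarantee vector at stage $t+1$ is at most $\max_xQ_{t+1}(x,0)\le\underline v_{t+1}+nLD$. Using (1) and (6) again,

$$\overline v_t\le F+(1-\Delta)\overline v_{t+1}+\Delta(\underline v_{t+1}+nLD).$$

Subtracting and applying induction yields $\overline v_t-\underline v_t\le F/\Delta+nLD$.

Among the policies that satisfy the first condition of (13), choose $\pi'$ to maximize $\sum_k\rho_k(J(\pi'))$. Then $\max_k\rho_k(J(\pi'))\ge\underline v_t$, since otherwise a policy attaining $Q_t(x,0)$ would improve every term of the sum. By (1),

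$$\Delta\operatorname{sp}(J(\pi'))\le\max_kJ(\pi')_k-\max_k\rho_k(J(\pi'))\le\overline v_t-\underline v_t .$$

This proves (13).

Now take any plan at $z$, and let $\pi_\xi$ attain $Q_{t+1}(z_\xi)$. Then $J(\pi_\xi)\ge u_\xi+Q_{t+1}(z_\xi)\mathbf 1$, so $\rho_k(J(\pi_\xi))\ge\rho_k(u_\xi)+Q_{t+1}(z_\xi)$. Substitution in (6) gives $Q_t\ge\mathcal B_tQ_{t+1}$.

Conversely, take a policy attaining $Q_t(z)$. By (13), we may assume that each $J(\pi_\xi)$ has span at most $R$. Put $u_\xi=J(\pi_\xi)-J(\pi_\xi)_N\mathbf 1$. Then $z_\xi\in Z_{t+1}$ and $Q_{t+1}(z_\xi)\ge J(\pi_\xi)_N$. Hence $\rho_k(u_\xi)+Q_{t+1}(z_\xi)\ge\rho_k(J(\pi_\xi))$, which gives $Q_t\le\mathcal B_tQ_{t+1}$. The same two arguments apply to (11). □

### 3.2 A dual dynamic programming algorithm

For each node of stage $t$ we keep an outer approximation $\overline Q_t$, which is a minimum of affine functions. It starts as the constant $(T-t+1)(F+R)$. A *cut* is an affine function that majorizes the current $\mathcal B_t\overline Q_{t+1}$ on $Z_t$.

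The forward step solves (11) with $\overline Q_1$ and obtains a trial point $z_1=(x_0,u)$. For $t=1,\dots,T$, it solves (10) at $z_t$ with $\overline Q_{t+1}$, selects an observation $\xi_t$, and moves to the corresponding node and successor.

The backward step runs from $t=T$ to $t=1$. It evaluates $H=\mathcal B_t\overline Q_{t+1}$ at $z_t$. If $H(z_t)<\overline Q_t(z_t)$, it adds a cut that agrees with $H$ at $z_t$. Such a cut is supplied by any optimal dual solution of the linear program.

### 3.3 Deterministic lower bound

We use the inner approximation of [21, Section 3.3], which builds on [2, 17], in the enlarged state space. Each node stores pairs $(z^i,v^i)$ with $z^i=(x^i,u^i)\in Z_t$. Initially it stores one arbitrary point with the value $-R$. For $(x,u)\in\mathbb R^d$, set

$$\underline Q_t(x,u)=\max_{\mu\ge0,\ \sum_i\mu_i=1}\Big\{\sum_i\mu_iv^i-L\Big\|x-\sum_i\mu_ix^i\Big\|_1-\Big\|u-\sum_i\mu_iu^i\Big\|_1\Big\}. \tag{14}$$

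This function is concave and piecewise linear. It is $L$-Lipschitz in $x$ and $1$-Lipschitz in $u$, and it does not decrease when a pair is added. Both approximations are zero at stage $T+1$.

The backward step also stores the pair $(z_t,(\mathcal B_t\underline Q_{t+1})(z_t))$. This completes Algorithm 1, which is summarized in Appendix A. Its bounds are $UB=\mathcal B_0\overline Q_1$ and $LB=\mathcal B_0\underline Q_1$. We call $\overline Q_t(z)-\underline Q_t(z)$ the *gap* at $z$.

**Proposition 5.** *Suppose the approximations are changed only by adding cuts, and by adding pairs $(z,v)$ with $z\in Z_t$ and $v\le(\mathcal B_t\underline Q_{t+1})(z)$. Then, at all times,*

$$\underline Q_t\le Q_t\le\mathcal B_t\overline Q_{t+1}\le\overline Q_t\ \text{ on }Z_t,\qquad LB\le v^*\le UB .$$

*Proof.* Taking $k=N$ in (9) shows that the initial constants satisfy $\mathcal B_t\overline Q_{t+1}\le\overline Q_t$. A cut majorizes $\mathcal B_t\overline Q_{t+1}$ when it is created, and continues to do so because $\overline Q_{t+1}$ only decreases. Proposition 4 and backward induction now give the upper inequalities.

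If every stored pair has $v^i\le Q_t(z^i)$, then concavity and the Lipschitz property of $Q_t$ give $\underline Q_t\le Q_t$. The initial pair qualifies because $Q_t\ge-R$ on $Z_t$. A new pair qualifies because $\mathcal B_t\underline Q_{t+1}\le\mathcal B_tQ_{t+1}=Q_t$. □

### 3.4 Convergence

We now prove the counterpart of [21, Theorem 6] for unobserved states. The proof follows the pattern of [18]: first the cuts stabilize, and then the remaining gaps close. Selection by the largest gap is used in [2, 25].

**Theorem 6.** *Let Assumptions 1–3 hold, with any of the three risk constraints, any $\hat P$ and any $\Delta\in[0,1]$. Suppose the forward step returns the same solution whenever it meets the same linear program. Suppose also that it does one of the following:*

*(a) it always selects a successor with the largest gap;*

*(b) it draws the observations at random, and every sequence in $\Xi_1\times\dots\times\Xi_T$ has conditional probability at least a fixed positive constant in every iteration.*

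*Then Algorithm 1 reaches $LB=v^*=UB$ after finitely many iterations. This holds surely in case (a) and almost surely in case (b).*

*Proof.* We show by backward induction that only finitely many cuts are added. Suppose that the outer approximations of stage $t+1$ no longer change, and fix a node of stage $t$. Then $H=\mathcal B_t\overline Q_{t+1}$ is fixed, and its hypograph over $Z_t$ is a polyhedron. A cut added at $z$ is tight on the whole face whose relative interior contains $(z,H(z))$. No further cut is added at a point $z'$ with $(z',H(z'))$ in that face. There are finitely many faces and nodes, so the induction step follows.

After the last cut, the forward solutions define a fixed finite tree, with one trial point for each history. Call a point of this tree *closed* if its gap is zero. Points of stage $T+1$ are closed, and closed points stay closed.

Suppose an iteration visits $z$ when all successors of its plan $a$ are closed. After the backward step,

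$$\underline Q_t(z)\ge G_t(z,a;\underline Q_{t+1})=G_t(z,a;\overline Q_{t+1})=(\mathcal B_t\overline Q_{t+1})(z)\ge\overline Q_t(z).$$

The last inequality holds because no cut is added. Thus $z$ is closed.

In case (a), suppose $z_1$ is not closed, and consider the last point on the forward path that is not closed. Its selected successor is closed and has the largest gap, so all its successors are closed. Each iteration therefore closes a new point until $z_1$ is closed.

In case (b), every path is almost surely drawn infinitely often. By backward induction, every point of the tree eventually closes.

Once $z_1$ is closed, the forward solution of (11) has the same value under $\underline Q_1$ and $\overline Q_1$. Hence $LB\ge UB$, and Proposition 5 completes the proof. □

Sampling from the estimated HMM satisfies (b) if $\hat P$ has positive entries, or if all the laws $q_t(\cdot|k)$ have full support. We state (b) directly because irreducibility alone does not give every sequence positive probability.

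### 3.5 Complexity

To obtain a rate, we change the points at which the approximations are refined. The recursion over stages, with one tolerance per stage, follows the nonconsecutive method of [24]. The choice of points adapts the approximation of convex bodies by projections [4, 7], through Minty's parametrization of a subdifferential [13].

Assign to coordinate $i$ of $z$ a width $D_i$ and a Lipschitz constant $L_i$. These are $(D,L)$ for physical coordinates and $(2R,1)$ for promises. Let

$$A=\operatorname{diag}(L_i/D_i),\qquad\|z\|_A^2=z^\top Az,\qquad\delta=\varepsilon/T,\qquad\tau_t=(T+1-t)\delta .$$

The procedure Refine$(t,m,z)$ is called only when the gap at $z$ exceeds $\tau_t$. It has three steps.

1. Take a supergradient $s$ of the function (14) at $z$, and fix the *center* $c=z-A^{-1}s$.
2. With $H=\mathcal B_t\overline Q_{t+1}$, solve the quadratic program
$$\max_{z'\in Z_t}\big\{H(z')-\tfrac12\|z'-c\|_A^2\big\}. \tag{15}$$
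Let $\hat z$ be its solution and $a$ the associated optimal plan. If some successor of $a$ has gap above $\tau_{t+1}$, call Refine there and then repeat this step.
3. Otherwise add the pair $(\hat z,G_t(\hat z,a;\underline Q_{t+1}))$ and the cut
$$\ell(z')=H(\hat z)+(\hat z-c)^\top A(z'-\hat z), \tag{16}$$
and return.

Algorithm 2 solves (11) with $\overline Q_1$. It stops if the gap at the resulting point $z_1$ is at most $\tau_1=\varepsilon$. Otherwise it calls Refine at $z_1$ and repeats.

**Theorem 7.** *Under Assumptions 1–3, Algorithm 2 stops with $LB\le v^*\le UB\le LB+\varepsilon$ after at most $2M\,C(\varepsilon)+1$ stage problems, where*

$$C(\varepsilon)=\Big\lceil3\sqrt{dLDT/(2\varepsilon)}\Big\rceil^{n}\,\Big\lceil3\sqrt{dRT/\varepsilon}\Big\rceil^{N-1}.$$

*In particular, for statewise constraints, $\Delta>0$ and $\varepsilon\le T$, the number of stage problems is*

$$O\big(T\,(T/\varepsilon)^{(n+N-1)/2}\big),$$

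*with a constant that depends only on $n,N,L,D,F$ and $\Delta$.*

*Proof.* Compare the objective of (15) at $\hat z$ and at $\hat z+\lambda(z'-\hat z)$, use the concavity of $H$, and let $\lambda\downarrow0$. This gives $H\le\ell$ on $Z_t$. So (16) is a cut, and Proposition 5 applies.

Fix a node of stage $t$. For $c\in\mathbb R^d$ define

$$E(c)=\max_{z'\in Z_t}\big\{\overline Q_t(z')-\tfrac12\|z'-c\|_A^2\big\}-\max_{z'\in Z_t}\big\{\underline Q_t(z')-\tfrac12\|z'-c\|_A^2\big\}.$$

This quantity never increases during the run. When a call starts at $z$ with center $c$, the vector $A(z-c)=s$ is a supergradient of $\underline Q_t$ at $z$. Hence $z$ attains the second maximum, and

$$E(c)\ge\overline Q_t(z)-\underline Q_t(z)>\tau_t . \tag{17}$$

Now consider the moment when this call returns, and let $c'$ be arbitrary. For every $w\in\mathbb R^d$,

$$\ell(\hat z+w)-\tfrac12\|\hat z+w-c'\|_A^2=H(\hat z)-\tfrac12\|\hat z-c'\|_A^2+(c'-c)^\top Aw-\tfrac12\|w\|_A^2 .$$

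The last two terms sum to at most $\frac12\|c'-c\|_A^2$, which bounds the first maximum in $E(c')$ from above. By (12), the new pair gives $\underline Q_t(\hat z)\ge H(\hat z)-\tau_{t+1}$, which bounds the second maximum from below. From this moment on,

$$E(c')\le\tau_{t+1}+\tfrac12\|c'-c\|_A^2 . \tag{18}$$

Calls at the same node are never nested. Thus (17) and (18) show that the centers $c,c'$ of any two such calls satisfy $\frac12\|c-c'\|_A^2>\delta$.

Since $|s_i|\le L_i$, all centers lie in a box with sides $3D_i$. Divide side $i$ into $\lceil3\sqrt{dL_iD_i/(2\delta)}\rceil$ equal parts. This produces $C(\varepsilon)$ cells, and any two points of one cell satisfy $\frac12\|c-c'\|_A^2\le\delta$. Each node therefore receives at most $C(\varepsilon)$ calls.

Every stage problem either triggers a call, ends a call, or ends the algorithm. This gives the stated count. At termination, the last solution of (11) has value at least $UB-\varepsilon$ under $\underline Q_1$, so $LB\ge UB-\varepsilon$. The final assertion follows from $M=T$ and (8). □

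Each stage problem is followed by $|\Xi_t|$ evaluations of the gap, and each call computes one supergradient. These require only the small linear program (14). The proof of Theorem 6 also applies when Algorithm 1 starts from the output of Algorithm 2, so one run can give both the rate and exact termination.

The same procedure yields a policy that uses only the observations.

**Corollary 8.** *Under Assumptions 1–3, there is a feasible policy with worst-case value at least $v^*-(T+1)\varepsilon$ whose decisions along any observation path are computed with at most $2M\,C(\varepsilon)+T+1$ stage problems.*

*Proof.* Run Algorithm 2 and implement its decision $y_0$. At stage $t$, solve (10) at the current point $z_t$ with $\overline Q_{t+1}$. If a successor has gap above $\tau_{t+1}$, call Refine there and solve again. When no such successor remains, observe $\xi_t$, implement $y_{\xi_t}$ and move to $z_{\xi_t}$. With fixed tie-breaking, this defines a feasible policy. The count in the proof of Theorem 7 covers all calls along the path.

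By (12) and Proposition 5, each implemented plan satisfies $G_t(z_t,a;Q_{t+1})\ge Q_t(z_t)-\varepsilon$. By backward induction in (6), the guarantee vector from $z_t=(x,u)$ is at least $u+[Q_t(z_t)-(T-t+1)\varepsilon]\mathbf 1$. Stage $0$ loses at most another $\varepsilon$. □

## 4 Risk constraints that depend on the whole history

Theorem 6 covers posterior and fully robust constraints, but their exact memory can be exponentially large in $T$. We now replace it by a small memory while keeping the original constraints exactly satisfied. For this we need a safe decision, such as holding cash. The following condition is a strict form of the extended recourse assumption of [9].

**Assumption 9.** *There are $r,\gamma>0$ with the following properties. For every $t\ge1$, every $\xi$ and every $x$ within $1$-norm distance $r$ of $X_{t-1}$, the set $\mathcal X_t(x,\xi)$ is nonempty. If $t<T$, it contains a decision $y$ with $g_t(y,\xi')\ge\gamma$ for all $\xi'$. The set $\mathcal X_0$ also contains such a decision.*

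We say that a memory *tracks the constraints within $\eta$* if there are polytopes $\widetilde{\mathcal C}_t\subseteq\Sigma$, depending only on $(m_t,\xi_t)$, whose Hausdorff distance from $\mathcal C_t$ in $d_{TV}$ is at most $\eta$ at every history. We take $\widetilde{\mathcal C}_0=\mathcal C_0$.

Part (b) of the next proposition uses the Hilbert metric

$$d_H(p,p')=\log\max_{i,k}\frac{p(i)p'(k)}{p(k)p'(i)}$$

on positive vectors, a standard tool in filter stability [1]. By Birkhoff's theorem [3], multiplication by a matrix with entries in $[p_0,1]$, where $p_0>0$, contracts $d_H$ by a factor of at most $(1-p_0)/(1+p_0)\le e^{-2p_0}$.

**Proposition 10.** *Let $0<\eta\le1$.*

*(a) Let $\kappa$ be the smallest positive entry of $b_0$, $\hat P$ and the laws $q_t$. The posterior constraints can be tracked within $\eta$ with*

$$|\mathcal M_t|\le N\big(2+T(T+1)\eta^{-1}\log(eN/\kappa^2)\big)^{N-1}.$$

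*(b) Suppose that $p_0=\min_{j,k}\hat p_j(k)-\Delta>0$ and $|\Xi_t|\le S$ for all $t$. The fully robust constraints can be tracked within $\eta$ with*

$$|\mathcal M_t|\le\big(2\eta^{-1}\log(1/p_0)\big)^{(\log S)/(2p_0)}.$$

*Proof.* (a) Set $\tilde b_0=b_0$. To obtain $\tilde b_t$, apply the update (4) to $\tilde b_{t-1}$, including its convention for a zero vector. Scale the result so that its largest entry is $1$, and round each positive entry down to an integer power of $e^{-\eta/T}$. The node $m_t$ is the vector $\tilde b_{t-1}$.

By induction, $\tilde b_t$ and $\beta_t$ have the same support, and

$$e^{-t\eta/T}s_t\beta_t\le\tilde b_t\le s_t\beta_t$$

for some scalar $s_t>0$. The normalization $\tilde\beta_t$ of $\tilde b_t$ therefore satisfies $\tilde\beta_t\ge e^{-\eta}\beta_t$, so $d_{TV}(\tilde\beta_t,\beta_t)\le\eta$. Using the same rows $p_j$ in both mixtures shows that $\widetilde{\mathcal C}_t=\sum_j\tilde\beta_t(j)\mathcal P_j$ is within $\eta$ of $\mathcal C_t$.

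The smallest positive entry of $\tilde b_t$ is at least $\kappa^2/(eN)$ times that of $\tilde b_{t-1}$. Hence all positive entries are at least $(\kappa^2/(eN))^{T+1}$. For $t\ge1$, one entry equals $1$, and each other entry takes at most $2+T(T+1)\eta^{-1}\log(eN/\kappa^2)$ values.

(b) Let $l=\lceil(2p_0)^{-1}\log(2\eta^{-1}\log(1/p_0))\rceil$. For $t\le l$, set $\widetilde{\mathcal C}_t=\mathcal C_t$. For $t>l$, apply (5) to the last $l$ observations, starting from $\{\hat p_1\}$ in place of $\mathcal C_{t-l}$. The node $m_t$ stores at most $l-1$ observations, so $|\mathcal M_t|\le S^{l-1}$. This gives the stated size.

Pair the elements of $\mathcal C_t$ and $\widetilde{\mathcal C}_t$ that are generated by the same rows in these $l$ steps. Every element of either set has a partner. The two starting vectors have entries in $[p_0,1]$, so their Hilbert distance is at most $2\log(1/p_0)$.

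Each step deletes the coordinates where the likelihood vanishes, rescales the others, and multiplies by a matrix with entries in $[p_0,1]$. The first two operations do not increase $d_H$. The final distance is therefore at most $2\log(1/p_0)e^{-2p_0l}\le\eta$. Finally, probability vectors satisfy $p'\ge e^{-d_H(p,p')}p$, so $d_{TV}\le d_H$. □

**Theorem 11.** *Let Assumptions 1, 2 and 9 hold, and let $0<\varepsilon\le F$. Deterministic bounds on $v^*$ that differ by at most $\varepsilon$ can be computed with the following numbers of stage problems:*

*(a) for posterior constraints, with any $\hat P$ and $\Delta$,*

$$O\Big(T\,\big(T^3\log(2/\kappa)/\varepsilon\big)^{N-1}\,(T^2/\varepsilon)^{d/2}\Big);$$

*(b) for fully robust constraints, under the hypotheses of Proposition 10(b),*

$$O\Big(T\,(T/\varepsilon)^{(\log S)/(2p_0)}\,(T^2/\varepsilon)^{d/2}\Big).$$

*The constants depend only on $n,N,D,F,\Gamma,\alpha,r,\gamma$, and in (b) also on $S$ and $p_0$. With $\varepsilon/(T+1)$ in place of $\varepsilon$, the same counts suffice to execute an $\varepsilon$-optimal policy that satisfies the original risk constraints exactly.*

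*Proof.* Set

$$\lambda=\frac{\varepsilon}{2(T+1)F},\qquad\chi=\frac{\lambda\gamma}2,\qquad\eta=\frac{\alpha\chi}{2\Gamma},$$

and take the memory of Proposition 10. In (3) we may restrict $\zeta$ to $[-\Gamma,\Gamma]$, where $0\le(\zeta-g_t)_+\le2\Gamma$. Thus $\phi_t(y,\cdot)$ is $(2\Gamma/\alpha)$-Lipschitz in $d_{TV}$, and

$$|\Phi_t(y,\widetilde{\mathcal C}_t)-\Phi_t(y,\mathcal C_t)|\le\chi. \tag{19}$$

Let $\tilde v$ be the value of the problem with the tightened constraints $\Phi_t(y_t,\widetilde{\mathcal C}_t)\ge\chi$. These constraints are polyhedral, and they satisfy Assumption 3 because $\chi\le\gamma$. By (19) they imply the original constraints, so $\tilde v\le v^*$.

Let $\pi^*$ be optimal for (2), and let $\pi^0$ always take a safe decision from Assumption 9. The policy $(1-\lambda)\pi^*+\lambda\pi^0$ satisfies the physical constraints by convexity. By concavity and (19), its decisions satisfy

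$$\Phi_t(y_t,\widetilde{\mathcal C}_t)\ge-(1-\lambda)\chi+\lambda\gamma\ge\chi .$$

The objective of (2) is concave and nonnegative. Hence $\tilde v\ge(1-\lambda)v^*\ge v^*-\varepsilon/2$.

For the tightened problem, formula (7) defines a concave function of $x$ on the whole $r$-neighborhood of $X_{t-1}$. For fixed $u$, its values lie in an interval of length $TF$. Extending any segment of $X_{t-1}$ by length $r$ and using concavity shows that $L=TF/r$ is a valid Lipschitz constant.

Run Algorithm 2 on the tightened problem with accuracy $\varepsilon/2$, and add $\varepsilon/2$ to its upper bound. Since $R\le TF$, we have $C(\varepsilon/2)=O((T^2/\varepsilon)^{d/2})$. Since $1/\eta=O(T/\varepsilon)$, Theorem 7 and Proposition 10 give the counts. The policy is that of Corollary 8 for the tightened problem. □

## 5 Case study: a forecasting model that needs many cuts

We now show that the order in Theorem 7 cannot be reduced by choosing better cuts. Consider a problem with one node per stage. An *$\varepsilon$-certificate* is a sequence of functions $U_t$ on $Z_t$, each a minimum of finitely many affine pieces, such that

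$$U_{T+1}=0,\qquad U_t\ge\mathcal B_tU_{t+1},\qquad\mathcal B_0U_1\le v^*+\varepsilon .$$

By Proposition 5, any method that reaches an $\varepsilon$-accurate upper bound by adding cuts produces such a certificate.

### 5.1 The model

Let $\hat P$ be nonsingular with positive entries, and let $0\le\Delta<\min_j\hat p_j(N)$. Put $w=\mathbf e_N-\mathbf e_1$. Let $P$ be the matrix with rows $p_j=\hat p_j-\Delta w$. These rows are positive, and $p_j\in\mathcal P_j$.

Take $T=3B$, $K_0=1$, $X_t=[0,1]^n$ and $f_0=0$. Take also $g_t=0$, so that the risk constraints are void. Fix an integer $\nu\ge1$. Block $i=1,\dots,B$ has three stages.

* **Signal (stage $3i-2$).** The observation is $\xi=(x,\lambda)$, with $x\in\{1/\nu,\dots,1\}^n$ and $\lambda\in\{1+1/\nu,\dots,2\}^{N-1}\times\{1\}$. Its probability is $q(\xi|k)=\lambda_k/\bar\lambda_k$, where $\bar\lambda_k\in[\nu^d,2\nu^d]$ is the normalizing constant. The physical state is forced to equal $x$.
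* **Forecast (stage $3i-1$).** Nothing is observed. The local variables are a copy of the incoming state $x$ and a forecast $b\in\Sigma$. They earn the score $s(x,b,k)=2b(k)-\psi(x,b)$, with $\psi$ defined below.
* **Disclosure (stage $3i$).** The hidden state is observed.

The outgoing physical state is $0$ except at signal stages.

Suppose the chain follows $P$, the previous disclosure was $j$, and the signal is $\xi=(x,\lambda)$. The posterior is $\beta(k)\propto p_j(k)q(\xi|k)$, and the next state has law $b_{j\xi}=P^\top\beta$. Put $v_{j\xi}=(x,b_{j\xi})$.

Let $\psi$ be the maximum of the tangent planes of $\|\cdot\|_2^2$ at all the points $v_{j\xi}$. Then $\psi\le\|\cdot\|_2^2$, with equality at those points. The score lies in $[-n-1,n+3]$, an interval of length $\Lambda=2n+4$.

There is a constant $\kappa_0\in(0,1]$, depending only on $\hat P$ and $\Delta$, such that

$$\|v_{j\xi}-v_{j\xi'}\|_2\ge\kappa_0/\nu\qquad\text{for }\xi\ne\xi'. \tag{20}$$

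This is clear if the two signals differ in $x$. Otherwise, note that

$$\lambda_k=\frac{\beta(k)\,p_j(N)\,\bar\lambda_k}{\beta(N)\,p_j(k)\,\bar\lambda_N},\qquad\beta(N)\ge p_j(N)/4 .$$

So $\lambda$ is a Lipschitz function of $\beta$, uniformly in $\nu$. Moreover $P^\top(\beta-\beta')=\hat P^\top(\beta-\beta')$, and $\hat P$ is nonsingular. This proves (20).

We add three rewards that do not depend on the decisions.

1. State $k$ earns $\Lambda(w-Pw)_k$ at stages $1,\dots,T-1$, and $\Lambda w_k$ at stage $T$.
2. At every disclosure except the last, state $j$ earns $-\bar s_j$. Here $\bar s_j$ is the expected score of the next block under $P$, starting from $j$, when the forecasts $b_{j\xi}$ are used.
3. Every stage $t\ge1$ earns the constant $3\Lambda$.

Assumptions 1–3 hold with $D=1$ and $F=6\Lambda$. The incoming state matters only through $\psi$, so $L=2$ is valid.

**Proposition 12.** *The policy that forecasts $b_{j\xi}$ is optimal, and all its guarantee vectors have span at most $3\Lambda\le R$.*

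*Proof.* First compute the conditional expected rewards of this policy under $P$. The first added reward telescopes. Hence, up to a multiple of $\mathbf 1$, the vector of these expectations at each stage is $\Lambda w+\tilde J$. Here $\tilde J=0$ at disclosures, and at the other stages each coordinate of $\tilde J$ is an average of scores. Thus $\operatorname{sp}(\tilde J)\le\Lambda$.

The full vector $J$ therefore has span at most $3\Lambda\le F\le R$. Its smallest coordinate is $J_1$ and its largest is $J_N$. For such a vector,

$$\rho_j(J)\ge\hat p_j^\top J-\Delta\operatorname{sp}(J)=p_j^\top J,$$

and equality holds because $p_j\in\mathcal P_j$. By backward induction, these vectors are the guarantee vectors (6), and $P$ is a worst-case strategy against the policy.

Conversely, the policy is a best response to $P$. The tangent plane at $v_{j\xi}$ gives

$$2b^\top b_{j\xi}-\psi(x,b)\le\|b_{j\xi}\|_2^2-\|x\|_2^2,$$

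with equality at $b=b_{j\xi}$. Hence the policy is optimal for (2). □

### 5.2 A lower bound on the number of cuts

**Theorem 13.** *Fix $n\ge0$, $N\ge2$, a nonsingular $\hat P$ with positive entries, and $0\le\Delta<\min_j\hat p_j(N)$. There is a constant $c_0>0$ with the following property. For every $T$ divisible by $3$ and every $0<\varepsilon\le c_0T$, there is an instance with $D=1$, $L=2$ and $F=12n+24$ on which every $\varepsilon$-certificate has at least*

$$c_0\,T\,(T/\varepsilon)^{(n+N-1)/2}$$

*affine pieces in total. The number of observations per stage in this instance depends on $T/\varepsilon$.*

*Proof.* Use the model of Section 5.1. Extend each $U_t$ by $U_t(x,u)=U_t(x,u-u_N\mathbf 1)-u_N$. Its pieces remain affine, and the inequality $U_t(z)\ge G_t(z,a;U_{t+1})$ extends to promises of span at most $R$.

Associate with each history $h$ the point $z(h)$ formed by the physical state and the guarantee vector of the optimal policy. Use the decisions and next guarantee vectors of that policy as a plan. By (6) and (9),

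$$U_t(z(h))\ge\min_k\sum_\xi q_t(\xi|k)\,U_{t+1}(z(h\xi)). \tag{21}$$

Similarly, (11) and Proposition 12 give $\mathcal B_0U_1-v^*\ge U_1(z(\emptyset))$.

At the disclosure of block $i$, the point $z(h)$ does not depend on $h$. Let $E_i$ be the value of $U_{3i}$ there. By (21), $E_B\ge0$. At the forecast stage of block $i$, the point depends only on $(j,\xi)$. Call it $z_{j\xi}$. By (21) again, $U_{3i-1}(z_{j\xi})\ge E_i$.

Fix $j$ and $\xi\ne\xi'$. At the midpoint of $z_{j\xi}$ and $z_{j\xi'}$, use the average of the two forecasts and their common next promise. Since $\psi\le\|\cdot\|_2^2$ with equality at both endpoints, the score exceeds the average of the two scores, in every hidden state, by at least

$$\tfrac14\|v_{j\xi}-v_{j\xi'}\|_2^2\ \ge\ \theta:=\frac{\kappa_0^2}{4\nu^2}.$$

Hence $U_{3i-1}\ge E_i+\theta$ at the midpoint. No affine piece of $U_{3i-1}$ can therefore be below $E_i+\theta$ at both $z_{j\xi}$ and $z_{j\xi'}$.

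Call block $i$ *sparse* if $U_{3i-1}$ has at most $\nu^d/2$ pieces. In a sparse block, for each $j$, at least $\nu^d/2$ of the $\nu^d$ signals satisfy $U_{3i-1}(z_{j\xi})\ge E_i+\theta$. Each signal has probability at least $1/(2\nu^d)$ in every state. By (21), the values $U_{3i-2}(z(h))$ are at least $E_i+\theta/4$ in a sparse block, and at least $E_i$ in any block. The same lower bounds pass to $E_{i-1}$ when $i\ge2$. Summing over the blocks,

$$\varepsilon\ \ge\ \mathcal B_0U_1-v^*\ \ge\ \frac\theta4\cdot\#\{\text{sparse blocks}\}.$$

Choose $\nu$ as the largest integer with $\nu^2<B\kappa_0^2/(32\varepsilon)$. If $c_0$ is small enough, then $\nu\ge1$ and $\nu\ge\frac12\sqrt{B\kappa_0^2/(32\varepsilon)}$. Since $\varepsilon<B\theta/8$, fewer than $B/2$ blocks are sparse. The certificate thus has at least $B\nu^d/4$ pieces, which proves the claim. □

For $\Delta>0$, Theorems 7 and 13 agree in both $T$ and $\varepsilon$. For $\Delta=0$ they agree in $\varepsilon$ only, because $R$ then grows with $T$.

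## 6 Conclusions

The finite convergence of deterministic bounds does not require the Markov state to be observed. With bounded polyhedral data, finite observation sets and relatively complete recourse, promised values make the hidden problem concave at the cost of $N-1$ further state variables. For statewise risk constraints, each of these variables adds exactly one half to the worst-case accuracy exponent of cut certificates. Under strict feasibility and in fixed dimension, posterior-based constraints can be handled with polynomially many stage problems.

Several questions remain. We do not claim that the exponents in Theorem 11 are optimal. We have no polynomial bound for fully robust constraints when the ambiguity sets allow zero transition probabilities, although Theorem 6 still applies. Finally, the constants $L$, $D$ and $F$ may grow with the horizon in particular applications, for instance when wealth compounds. The explicit bound in Theorem 7 must then be used with those constants.

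## A Algorithms

Both algorithms start from the approximations defined in Sections 3.2 and 3.3.

**Algorithm 1** (exact bounds). Repeat the following steps until $LB=UB$.

1. Solve (11) with $\overline Q_1$ to obtain $z_1$.
2. For $t=1,\dots,T$, solve (10) at $(m_t,z_t)$ with $\overline Q_{t+1}$. Select $\xi_t$ by rule (a) or (b) of Theorem 6, and set $(m_{t+1},z_{t+1})=(m_t\xi_t,z_{\xi_t})$.
3. For $t=T,\dots,1$, at node $m_t$, add a cut supporting $\mathcal B_t\overline Q_{t+1}$ at $z_t$ if it lowers $\overline Q_t(z_t)$. Store the pair $(z_t,(\mathcal B_t\underline Q_{t+1})(z_t))$.
4. Set $UB=\mathcal B_0\overline Q_1$ and $LB=\mathcal B_0\underline Q_1$.

**Algorithm 2** (bounds within $\varepsilon$).

1. Solve (11) with $\overline Q_1$ to obtain $UB$, $y_0$ and $z_1$.
2. If the gap at $z_1$ exceeds $\varepsilon$, call Refine$(1,m_1,z_1)$ and return to step 1.
3. Return $y_0$ and the interval $[\,UB-\overline Q_1(z_1)+\underline Q_1(z_1),\ UB\,]$, which contains $LB$ and $v^*$.
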